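# Minimax Manifold Estimation When the Noise Level Varies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed $d$-dimensional manifold in $\mathbb R^D$ is observed with perpendicular noise whose radius changes from point to point. We show that the manifold is identifiable, although in general it cannot be located from nearby data alone. For hypersurfaces, the minimax Hausdorff risk is of order $(\log n/n)^{\beta/(\beta+d)}$ when the noise level has smoothness $0<\beta\le2$, and of order $1/\log n$ when the noise level is only bounded above and below. Knowing the noise level does not improve these rates. The rates at the two ends of the scale hold in every codimension.

**Keywords:** Manifold learning, minimax estimation, heteroscedastic noise.

## 1. Introduction

Suppose that $Y_1,\dots,Y_n\in\mathbb R^D$ are independent copies of
$$Y=\xi+Z,$$
where $\xi$ lies on an unknown $d$-dimensional manifold $M$ and $Z$ is perpendicular to $M$ at $\xi$. Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012a) let $Z$ fill a normal disk of constant radius $\sigma$, and estimated $M$ at rate $(\log n/n)^{2/(2+d)}$. We ask what happens when the radius is a function $\sigma(\xi)$.

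With constant radius, the union of the normal disks equals the union of the balls of radius $\sigma$ centered on $M$. So $M$ is the set of deepest points of the support. With varying radius the two unions differ, and it is not even clear that the distribution of $Y$ determines $M$.

Section 2 defines classes $\mathcal Q_\beta$, $0\le\beta\le2$, in which the noise level has Hölder smoothness $\beta$ and the density of $Y$ is comparable to the uniform density on its support. The value $\beta=0$ means that no smoothness is assumed. With $H$ denoting Hausdorff distance, put
$$R_n(\mathcal Q_\beta)=\inf_{\hat M}\sup_{\mathcal Q_\beta}\mathbb E\,H(\hat M,M),\qquad
r_n(\beta,d)=\begin{cases}(\log n/n)^{\beta/(\beta+d)},&0<\beta\le2,\\ 1/\log n,&\beta=0.\end{cases}$$
We begin with a lower bound, proved in Section 3.

**Theorem 1.** *Suppose that $D=d+1$, or that $\beta\in\{0,2\}$. Then for some $C_1>0$ and all large $n$,*
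$$R_n(\mathcal Q_\beta)\ge C_1\,r_n(\beta,d).$$
*When $D=d+1$, the bound holds even if $Y$ is uniform on its support and $\sigma$ is the restriction to $M$ of a known function on $\mathbb R^D$, which may depend on $n$.*

Section 4 gives the upper bound.

**Theorem 2.** *Let $d<D$ and $0\le\beta\le2$, and put $d_*=d+(1-\beta/2)\min\{d,D-d-1\}$. There are an estimator $\hat M$ and a constant $C_2$ such that, for all large $n$,*
$$\sup_{\mathcal Q_\beta}\mathbb E\,H(\hat M,M)\le C_2\,r_n(\beta,d_*).$$

The bounds match in every case covered by Theorem 1. In the remaining cases we do not determine the rate, but $d_*<2d$ however large $D$ is. The class $\mathcal Q_2$ contains the constant noise levels, so the rate of Genovese et al. survives smooth, unknown variation of $\sigma$.

Regression would suggest a different answer. If points are uniform on a strip $|v-f(u)|\le\sigma(u)$ and $f$ has bounded second derivatives, then local linear smoothing attains $(\log n/n)^{2/(4+d)}$, however rough $\sigma$ is. Here the noise direction turns with the manifold. We show that a varying noise level can then cancel the effect of a bump exactly, over almost all of the bump. This has a further consequence, proved in Section 5.

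**Theorem 3.** *Let $D=d+1$ and $R>0$, and let the ball $\mathcal K$ containing the manifolds be large enough. There are two members of $\mathcal Q_0$, with $C^\infty$ manifolds $M_\pm$, $C^\infty$ noise levels and uniform densities $q_\pm$, and a point $x\in M_+\setminus M_-$, such that $q_+=q_-$ on $B(x,R)$.*

Thus a consistent estimator must use data far from the point being estimated.

*Related Work.* The closest work is Genovese et al. (2012a), from which we take the setting and the idea of placing a bump on a flat face. Aizenbud and Sober (2021) also treat tubes of constant radius. Aamari and Levrard (2019) and Puchkin and Spokoiny (2022) let the noise law depend on position, but their error bounds tend to zero only if the noise amplitude does. Kim and Zhou (2015) used many bumps to obtain the logarithmic factor in the noiseless problem, and we do the same. The exponent $\beta/(\beta+d)$ is familiar from boundary estimation (Korostelev and Tsybakov, 1993), where $\beta$ is the smoothness of the target. Our target always has bounded curvature.

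In the plane, our supports are the Brooks ribbons of shape analysis, whose spines need not be unique when the ribbon has ends (Rosenfeld, 1986). Principal curves, which are centered in mean on their normals, are not unique either (Duchamp and Stuetzle, 1996). Our identifiability argument rests on the fact that two point reflections compose to a translation. It resembles the chord chasing used for point X-rays (Falconer, 1983). The estimator is of minimum distance type, as in Yatracos (1985).

*Notation.* We write $B(x,r)$ for an open ball, $d(y,A)$ for the distance from $y$ to $A$, and $A\oplus r=\{y:d(y,A)<r\}$. Lebesgue measure is $V$, and $A\circ B$ is the symmetric difference. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters of Section 2. We fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

## 2. Model Assumptions

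Fix $1\le d<D$, $0\le\beta\le2$, $0<\sigma_{\min}<\sigma_{\max}<\kappa$, $L>0$ and $0<C_*<1<C^*$. We choose units so that $\sigma_{\min}<1<\sigma_{\max}$, and put $\kappa_1=(\sigma_{\max}+\kappa)/2$. Let $\mathcal K$ be a closed ball centered at the origin whose radius is a sufficiently large multiple of $\kappa$.

### 2.1 Manifold Conditions

The reach $\Delta(M)$ is the largest $r$ for which every $y\in M\oplus r$ has a unique nearest point $\pi(y)\in M$. Let $\mathcal M$ consist of the compact $d$-dimensional $C^2$ submanifolds $M\subset\mathcal K$ without boundary that satisfy $\Delta(M)\ge\kappa$. The tangent and normal spaces $T_xM$ and $T_x^\perp M$ are taken to be linear subspaces.

The following facts come from Federer (1959, Theorems 4.8, 4.18 and 4.19) and Niyogi, Smale and Weinberger (2008, Proposition 6.1). The formula in part 3 follows by differentiating the map $(x,z)\mapsto x+z$ on the normal bundle.

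**Lemma 4.** *Let $M\in\mathcal M$, $x\in M$ and $z\in T_x^\perp M$ with $\|z\|<\kappa$. Let $P$ be the orthogonal projection onto $T_xM$.*

1. *We have $\pi(x+z)=x$. On $M\oplus\kappa_1$, the map $\pi$ has Lipschitz constant at most $\kappa/(\kappa-\kappa_1)$, and $d(y,M)^2$ has gradient $2(y-\pi(y))$.*
2. *For $p\in M$, $\|(I-P)(p-x)\|\le\|p-x\|^2/(2\kappa)$. Unit speed geodesics have acceleration at most $1/\kappa$.*
3. *The derivative of $\pi$ at $x+z$ is $(I-W_z)^{-1}P$. The shape operator $W_z$ on $T_xM$ is symmetric, linear in $z$, and of norm at most $\|z\|/\kappa$.*
4. *If $\Delta(M)\ge2\kappa$ and a diffeomorphism $\Phi$ of $\mathbb R^D$ is close enough to the identity in $C^2$, then $\Delta(\Phi(M))\ge\kappa$.*

### 2.2 Distributional Assumptions

A noise level is a Borel function $\sigma:M\to[\sigma_{\min},\sigma_{\max}]$. Its tube is the union of fibers
$$S=\{x+z:\ x\in M,\ z\in T_x^\perp M,\ \|z\|\le\sigma(x)\}.$$
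The class $\mathcal Q_0$ consists of the triples $(M,\sigma,Q)$ such that $M\in\mathcal M$ and the law $Q$ of $Y$ has a density $q$ that vanishes off $S$ and satisfies
$$C_*\le q(y)V(S)\le C^*,\qquad y\in S.\tag{1}$$
Since $S$ contains a ball of radius $\sigma_{\min}$ and lies in $\mathcal K\oplus\kappa$, this gives $c\le q\le C$ on $S$.

Condition (1) is the conclusion of Lemma 4 of Genovese et al. (2012a). It holds for the uniform law on $S$, which is the law used in their proof of the lower bound. For suitable $C_*,C^*$ it also holds when $\xi$ is uniform on $M$ and $Z$ is uniform on its fiber, because then $q(x+z)\propto\sigma(x)^{d-D}/\det(I-W_z)$. We claim no lower bound for that smaller family. The support of $Z$ given $\xi$ is symmetric, but its law need not be.

Smoothness is imposed on the noise level as a function of the observation, $\Sigma=\sigma\circ\pi$. A triple of $\mathcal Q_0$ belongs to $\mathcal Q_\beta$ if, for all $y,y'\in M\oplus\kappa_1$,
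$$\begin{aligned}
&|\Sigma(y)-\Sigma(y')|\le L\|y-y'\|^\beta&&\text{when }0<\beta\le1,\\
&\|\nabla\Sigma(y)\|\le L,\quad\|\nabla\Sigma(y)-\nabla\Sigma(y')\|\le L\|y-y'\|^{\beta-1}&&\text{when }1<\beta\le2.
\end{aligned}\tag{2}$$
For $\beta\le1$, this is Hölder continuity of $\sigma$, up to the value of $L$. For $\beta>1$ it also involves $M$. It holds whenever $\sigma$ is constant, and it holds for some $L$ whenever $M$ is $C^3$ and $\sigma$ is $C^\beta$.

## 3. Minimax Lower Bound

We use a standard occupancy argument. For $\tau\in\{-1,1\}^N$, let $\tau^j$ be $\tau$ with its $j$th sign reversed.

**Lemma 5.** *Let $Q_\tau$ be uniform on a tube $S_\tau$ around $M_\tau$, where all the $S_\tau$ have the same volume. Suppose there are disjoint sets $E_1,\dots,E_N$ such that, for all $\tau$ and $j$,*
$$S_\tau\circ S_{\tau^j}=E_j,\qquad Q_\tau(E_j)=p,\qquad H(M_\tau,M_{\tau^j})\ge\gamma.$$
*If $N(1-p)^n\ge1/2$, then every estimator satisfies $\max_\tau\mathbb E_\tau H(\hat M,M_\tau)\ge\gamma/6$.*

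**Proof.** Give $\tau$ the uniform prior. If $E_j$ contains no observation, the posterior is invariant under $\tau\mapsto\tau^j$. By the triangle inequality, the posterior risk is then at least $\gamma/2$.

The number of empty sets $E_j$ has mean $m=N(1-p)^n$. Its second moment is at most $m+m^2$, because $1-2p\le(1-p)^2$. So it is positive with probability at least $m/(1+m)\ge1/3$. ∎

### 3.1 A Geometric Construction

Write points of $\mathbb R^{d+1}$ as $(u,v)$ with $u\in\mathbb R^d$. Start with the tube $|v|\le\sigma(u)$ and move its axis from $v=0$ to $v=f(u)$. Each fiber rises and tilts. To first order, both boundaries rise by
$$f+\sigma\,\nabla\sigma\cdot\nabla f.$$
If $\sigma$ is close to $1$ and grows like $a\log\|u\|$, the two terms nearly cancel for $f\propto e^{-\|u\|^2/(2a)}$. We must stop the logarithm at a small radius $\delta$, and the bump remains visible there. The next theorem makes the cancellation exact.

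**Theorem 6.** *Let $\eta>0$ be sufficiently small, and let $a,\delta,w>0$ satisfy*
$$\delta^2\le a\le\min\{1,w^2\},\qquad32\delta\le w,\qquad a\log(w/\delta)\le\eta.\tag{3}$$
*There are smooth radial functions $f\ge0$ and $\sigma$ on $\mathbb R^d$, with $f=0$ and $\sigma=1$ for $\|u\|\ge2w$, that have the following properties. The constants do not depend on $\eta,a,\delta,w$.*

1. *$f(0)=\eta a$, $\|f\|_{C^2}\le C\eta$ and $\|\nabla^3f\|\le C/\delta$.*
2. *$|\sigma-1|\le C\eta$, and $\|\nabla^i\sigma(u)\|\le Ca/\max\{\|u\|,\delta\}^i$ for $i=1,2$.*
3. *Let $S_\pm$ be the tube of radius $\sigma(u)$ around the graph of $\pm f$. The two tubes coincide over $8\delta\le\|u\|\le w/4$ and over $\|u\|\ge2w$, and*
$$V(S_+\circ S_-)\le Ca\big(\delta^d+w^de^{-cw^2/a}\big).$$

The proof is in the Appendix. A bump of height $a$ and bounded curvature has width at least of order $\sqrt a$. The point of the theorem is that $\delta$ can be far smaller than this, even exponentially small in $1/a$.

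### 3.2 Proof of the Lower Bound

Fix a smooth closed hypersurface $M^\flat\subset\mathbb R^{d+1}$, in the interior of $\mathcal K$, that has reach at least $2\kappa$ and contains the disk $\{(u,0):\|u\|\le1\}$. A dilate of the boundary of a smooth convex body with a flat face will do.

**Hypersurfaces with $\beta<2$.** Choose disjoint balls $B(u_j,3w)$, $1\le j\le N$, in the unit disk, and set
$$f_\tau(u)=\sum_j\tau_jf(u-u_j).$$
Let $M_\tau$ be the image of $M^\flat$ under $(u,v)\mapsto(u,v+\chi(|v|)f_\tau(u))$. This replaces the flat disk by the graph of $f_\tau$ and changes nothing else. As noise level, take the restriction to $M_\tau$ of
$$1+\chi(|v|)\sum_j\big(\sigma(u-u_j)-1\big),$$
a function that does not depend on $\tau$. Fix $\eta$ so small that this function takes values in $[\sigma_{\min},\sigma_{\max}]$ and, by Lemma 4(4), that $M_\tau\in\mathcal M$. Let $Q_\tau$ be uniform on the resulting tube $S_\tau$.

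We check that (2) holds with constant $Ca\delta^{-\beta}$. If $0<\beta\le1$, the radial derivative of $\sigma$ at radius $r$ is at most $Ca\delta^{-\beta}r^{\beta-1}$ in absolute value. Integrate this bound, and use that the bumps have disjoint supports and that $\pi$ is Lipschitz.

If $\beta>1$, note that over the graph $\pi$ is obtained by inverting
$$(u,t)\mapsto(u-t\nabla f_\tau(u),\,f_\tau(u)+t),\qquad|t|<\kappa.$$
The derivative of this map is within $C\eta$ of the identity, and its second derivative is at most $C/\delta$. Hence $\|\nabla^i\Sigma\|\le Ca\delta^{-i}$ on $M_\tau\oplus\kappa$ for $i=1,2$. Now (2) follows from the bound for $i=2$ when $\|y-y'\|\le\delta$, and from the bound for $i=1$ otherwise.

For $|t|<\kappa$, the map $u\mapsto u-t\nabla f(u)$ is a bijection that fixes every point outside $B(0,2w)$. So the fibers based over $B(u_j,2w)$ stay over that ball, and reversing $\tau_j$ only reflects that part of the tube in the plane $v=0$. The tubes therefore have equal volume, and the setting of Lemma 5 holds with
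$$\gamma=\eta a,\qquad p\le Ca\big(\delta^d+w^de^{-cw^2/a}\big).$$

For $0<\beta<2$, take
$$\delta=(\log n/n)^{1/(\beta+d)},\qquad a=c_0\delta^\beta,\qquad w=\delta^{\beta/4}.$$
For large $n$, (3) holds and $p\le Cc_0\log n/n$. We can take $N\ge cw^{-d}\ge n^{c}$, with an exponent that does not depend on $c_0$. If $c_0$ is small, then (2) holds with constant $L$, and $N(1-p)^n\to\infty$. Lemma 5 gives the result.

For $\beta=0$, take $N=1$, $w=1/3$, $\delta=n^{-2}$ and $a=c_0/\log n$. For small $c_0$, (3) holds and $p=o(1/n)$. Again Lemma 5 gives the result.

**Any $D$, with $\beta=2$.** Build $M_\tau\subset\mathbb R^{d+1}\subset\mathbb R^D$ in the same way from the ordinary bump $f(u)=\eta w^2\chi(\|u\|/w)$, and use the constant noise level $1$. Each $E_j$ lies in
$$\{(u,z):\ u\in B(u_j,2w),\ z\in\mathbb R^{D-d},\ |\|z\|-1|\le\eta w^2\}.$$
Thus $\gamma=\eta w^2$, $p\le Cw^{d+2}$ and $N\ge cw^{-d}$. Apply Lemma 5 with $w=(c_0\log n/n)^{1/(2+d)}$ and $c_0$ small.

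**Any $D$, with $\beta=0$.** This is the only place where we use a nonuniform density. Let $M_0,M_1$ be concentric spheres in $\mathbb R^{d+1}$ with radii $\kappa$ and $\kappa+\gamma$. Put
$$F(t)=\exp\{-c_1(t-\sigma_{\min})_+/\gamma\},\qquad e^{2c_1}=\min\{C^*,1/C_*\}.$$
Under hypothesis $i$, partition $M_i$ into cells of diameter at most $\ell$. Give the cells independent radii $s\in[\sigma_{\min},\sigma_{\max}]$ with $\mathbb P(s\ge t)=F(t)$ for $t\le\sigma_{\max}$. On the resulting random tube, take a density proportional to
$$F(d(y,M_0))/F(d(y,M_i)).$$
This ratio lies in $[e^{-c_1},e^{c_1}]$, so (1) holds.

Let $\ell\to0$ with $n$ and $\gamma$ fixed. The normalizing constant is bounded below and its variance tends to zero. Almost every $n$-tuple of points of $M_i\oplus\kappa$ eventually projects into distinct cells. So the marginal density of the sample converges almost everywhere, and hence in $L^1$, to the $n$-fold product of
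$$\bar q_i(y)\propto F(d(y,M_0))\,\mathbf 1\{d(y,M_i)\le\sigma_{\max}\}.$$
Now $\int|\bar q_0-\bar q_1|\le CF(\sigma_{\max}-\gamma)\le Ce^{-c/\gamma}$, which is $o(1/n)$ for $\gamma=c_0/\log n$ with $c_0$ small. For large $n$ and small $\ell$, the two marginal laws of the sample therefore have affinity at least $1/2$. Since $H(\hat M,M_0)+H(\hat M,M_1)\ge\gamma$, the risk is at least $\gamma/4$. This completes the proof of Theorem 1. ∎

## 4. Upper Bound

Let $\mathcal A$ be the class of subsets of $\mathbb R^D$ defined by at most five strict polynomial inequalities, each of degree at most $d+2$. It contains all open balls and has finite VC dimension. Define
$$\rho(Q,Q')=\sup_{A\in\mathcal A}\Big|\sqrt{Q(A)}-\sqrt{Q'(A)}\Big|.$$
For measurability we take the supremum over polynomials with rational coefficients. This does not change $\rho$ when both laws have densities.

**Outline of proof.**

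- **Step 1.** We fit a member of $\mathcal Q_\beta$ that is within $C\sqrt{\log n/n}$ of the truth in $\rho$.
- **Step 2.** Two nearby closed manifolds share a normal line where they are farthest apart. Reflecting in each of them in turn pushes mass along this line and out of the tubes. This gives $\rho\ge e^{-C/H}$.
- **Step 3.** For $\beta>0$, we approximate both tubes near that line by algebraic sets and obtain a polynomial bound.
- **Step 4.** We combine these estimates.

### Step 1: Minimum Distance

Let $Q_n$ be the empirical measure. Choose a sequence of triples in $\mathcal Q_\beta$ whose laws are dense in total variation among the laws of $\mathcal Q_\beta$. This is possible because $L^1$ is separable. Let $(\hat M,\hat\sigma,\hat Q)$ be the first triple in the sequence for which $\rho(\hat Q,Q_n)$ is within $1/n$ of the infimum.

**Lemma 7.** *With probability at least $1-2/n$, $\rho(\hat Q,Q)\le C\sqrt{\log n/n}$.*

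**Proof.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of VC dimension $v$, they state that with probability at least $1-2\alpha$, every set $A$ in the class satisfies
$$|Q(A)-Q_n(A)|\le2\sqrt{\max\{Q(A),Q_n(A)\}}\,\sqrt{\frac{v\log(2n+1)+\log(4/\alpha)}n}.$$
With $\alpha=1/n$, this gives $\rho(Q,Q_n)\le C\sqrt{\log n/n}$. Since $\rho^2$ is at most the total variation distance, the infimum over the sequence is at most $\rho(Q,Q_n)$. Hence $\rho(\hat Q,Q)\le2\rho(Q,Q_n)+1/n$. ∎

### Step 2: Repeated Reflection

In Steps 2 and 3, fix two triples $(M_i,\sigma_i,Q_i)$, $i=0,1$, with tubes $S_i$ and projections $\pi_i$. Suppose that $\gamma=H(M_0,M_1)>0$. Number the triples so that $d(x_0,M_1)=\gamma$ for some $x_0\in M_0$. Put $\mu=(\kappa_1-\sigma_{\max})/4$.

If $\gamma<\kappa_1$, let $x_1=\pi_1(x_0)$. The point $x_0$ maximizes $d(\cdot,M_1)^2$ on $M_0$, which has no boundary. By Lemma 4(1),
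$$x_0-x_1\in T_{x_0}^\perp M_0\cap T_{x_1}^\perp M_1.\tag{4}$$

**Lemma 8.** *For any two such triples in $\mathcal Q_0$, $\rho(Q_0,Q_1)\ge e^{-C/\gamma}$. In particular, $Q$ determines $M$.*

**Proof.** Let $\epsilon=2\rho(Q_0,Q_1)$, so that $|Q_0(B)-Q_1(B)|\le\epsilon$ for every ball $B$. Put $r=\min\{\mu,\sigma_{\min}\}$. Note that $\gamma\le\operatorname{diam}\mathcal K$. If $\gamma\ge\sigma_{\max}+\mu$, then $B(x_0,r)$ lies in $S_0$ and misses $S_1$. So $\epsilon\ge c$ and we are done.

Otherwise, let $\gamma'=\min\{\gamma,\mu\}$, and let $J$ be the first integer with $\gamma+J\gamma'\ge\sigma_{\max}+\mu$. Then $J\le C/\gamma$ and $\gamma+J\gamma'<\sigma_{\max}+2\mu$. Read the subscripts of $x,M,S,Q,\pi$ modulo $2$.

For $0\le j\le J$, let $y_j$ be the point on the line through $x_0$ and $x_1$ at distance $j\gamma'$ from $x_j$, on the side away from $x_{j+1}$. By (4) and Lemma 4(1),
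$$\pi_{j+1}(y_j)=x_{j+1},\qquad d(y_j,M_{j+1})=\gamma+j\gamma'.$$
For $j<J$, define a map on $M_{j+1}\oplus\kappa_1$ by
$$\Phi_j(y)=\pi_{j+1}(y)-\lambda_j\big(y-\pi_{j+1}(y)\big),\qquad\lambda_j=\frac{(j+1)\gamma'}{\gamma+j\gamma'}\in[\mu/\kappa,1].$$
When $\gamma\le\mu$, this is reflection in $M_{j+1}$. In all cases $\Phi_j(y_j)=y_{j+1}$ and $\Phi_j(S_{j+1})\subset S_{j+1}$.

The inverse of $\Phi_j$ is given by the same formula with $1/\lambda_j$ in place of $\lambda_j$. So both maps have Lipschitz constant at most some fixed $K\ge1$. By (1), it follows that $Q_{j+1}(A)\le CQ_{j+1}(\Phi_j(A))$ for every Borel set $A\subset M_{j+1}\oplus\kappa_1$.

Let $B_j=B(y_j,rK^{j-J})$. Then $B_j\subset M_{j+1}\oplus\kappa_1$ and $\Phi_j(B_j)\subset B_{j+1}$. Therefore
$$Q_j(B_j)\le Q_{j+1}(B_j)+\epsilon\le CQ_{j+1}(B_{j+1})+\epsilon,\qquad j<J.$$
The last ball $B_J$ misses $S_{J+1}$, so $Q_J(B_J)\le\epsilon$. The first ball $B_0$ lies in $S_0$. Hence
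$$cK^{-JD}\le Q_0(B_0)\le(J+1)C^J\epsilon.$$
Since $J\le C/\gamma$, the lemma follows. ∎

### Step 3: Smooth Noise Levels

**Lemma 9.** *If $\beta>0$ and both triples belong to $\mathcal Q_\beta$, then $\rho(Q_0,Q_1)^2\ge c\gamma^{1+d_*/\beta}$.*

**Proof.** By Lemma 8 we may assume that $\gamma$ is less than a small constant. Put $\delta=(c_0\gamma)^{1/\beta}$, where $c_0\le1$ will be chosen last. Thus $\delta^2\le\delta^\beta=c_0\gamma$. No other constant depends on $c_0$ until the final display. Let $P_i$ be the projection onto $T_{x_i}M_i$.

**3a. Algebraic approximation.** Write $y=x_i+v+z$, with $v$ tangent and $z$ normal to $M_i$ at $x_i$. Define
$$g_i(y)=\|z\|^2-\sigma_i(x_i)^2-b_i(z)\cdot v.$$
Here $b_i=0$ if $\beta\le1$. If $\beta>1$, then
$$b_i(z)=2\sigma_i(x_i)(I-W_z)^{-1}\nabla\sigma_i(x_i),$$
where $W_z$ is the shape operator of $M_i$ at $x_i$.

On $B(x_i,\kappa_1)$, the first two derivatives of $g_i$ are bounded by $C$, and $\det(I-W_z)$ lies between positive constants. The product $\det(I-W_z)g_i$ is a polynomial in $y$ of degree at most $d+2$.

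Within $M_i\oplus\kappa_1$, the tube $S_i$ is the set where $G_i=d(\cdot,M_i)^2-\Sigma_i^2$ is nonpositive. At $x_i+z$, the squared distance has value $\|z\|^2$ and gradient $2z$, which is orthogonal to $v$. The function $\Sigma_i^2$ has value $\sigma_i(x_i)^2$ there. If $\beta>1$, its gradient there is $b_i(z)$, by Lemma 4(3). So Lemma 4(1) and (2) give
$$|G_i(y)-g_i(y)|\le C\|v\|^\beta\quad\text{if }\|z\|\le\sigma_{\max}+2\mu\text{ and }\|v\|\le\mu.$$

For a constant $C_3$ to be fixed in 3d, let
$$\Gamma=\{y:\ \|y-x_0\|<\sigma_{\max}+\mu,\ \ \|P_i(y-x_i)\|<C_3\delta\text{ for }i=0,1\}.$$
On $\Gamma$, both approximation errors are at most $\epsilon:=Cc_0\gamma$. Therefore
$$A_0=\Gamma\cap\{g_0<-\epsilon,\ g_1>\epsilon\}\subset S_0\setminus S_1,\qquad
A_1=\Gamma\cap\{g_0>\epsilon,\ g_1<-\epsilon\}\subset S_1\setminus S_0.$$
Clearing denominators shows that $A_0,A_1\in\mathcal A$. By (1),
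$$\rho(Q_0,Q_1)^2\ge cV(A_0\cup A_1).\tag{5}$$

**3b. The angle between the fibers.** Let $v\in T_{x_1}M_1$ be a unit vector. Follow the geodesic of $M_1$ from $x_1$ in direction $v$ for time $\sqrt\gamma$, and let $p\in M_0$ be within $\gamma$ of its endpoint. By Lemma 4(2),
$$p-x_0=\sqrt\gamma\,v+O(\gamma),\qquad\|(I-P_0)(p-x_0)\|\le C\gamma.$$
Hence $\|(I-P_0)P_1\|\le C\sqrt\gamma$. Taking adjoints gives
$$\|P_1z\|\le C\sqrt\gamma\,\|z\|,\qquad z\in T_{x_0}^\perp M_0.\tag{6}$$

**3c. Directions in which the boundaries differ.** Put $s=\sigma_0(x_0)$. At the two points $x_0\pm s(x_0-x_1)/\gamma$, the function $g_1$ equals $(s\pm\gamma)^2-\sigma_1(x_1)^2$. These values differ by $4s\gamma$. So one of the two unit vectors $\nu_0=\pm(x_0-x_1)/\gamma$ satisfies $|g_1(x_0+s\nu_0)|\ge2s\gamma$.

Let $k=\min\{d,D-d-1\}$. We claim that there is a set $\mathcal N$ of unit vectors in $T_{x_0}^\perp M_0$, of surface measure at least $c(\delta/\sqrt\gamma)^k$, such that
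$$\|P_1\nu\|\le C\delta,\qquad|g_1(x_0+s\nu)|\ge c_1\gamma\qquad(\nu\in\mathcal N).\tag{7}$$
If $D=d+1$, surface measure is counting measure and we take $\mathcal N=\{\nu_0\}$.

Otherwise, let $E$ be the orthogonal complement of $\nu_0$ in $T_{x_0}^\perp M_0$. The restriction of $P_1$ to $E$ has rank at most $k$. Choose an orthonormal basis of $E$ in which every vector after the first $k$ lies in the kernel of $P_1$. Let $\Omega\subset E$ be the centered box with half-sides $\delta/\sqrt\gamma\le1$ in the first $k$ directions and $1$ in the others. For $\zeta\in\Omega$, put
$$\nu(\zeta)=\frac{(1-\|\zeta\|^2)\nu_0+2\zeta}{1+\|\zeta\|^2}.$$
This is a bi-Lipschitz chart of part of the unit sphere. By (4) and (6), $\|P_1\nu(\zeta)\|\le C\delta$.

The function $g_1(x_0+s\nu(\zeta))$ is a polynomial in $\zeta$ of degree at most $2d+4$, divided by a function lying between positive constants. The polynomial has modulus at least $c\gamma$ at $\zeta=0$. Rescale $\Omega$ to a unit cube. By equivalence of norms on polynomials of bounded degree, the gradient of the polynomial is then at most $C$ times its maximum modulus. So its modulus exceeds half of that maximum on a fixed fraction of $\Omega$. The image of this part of $\Omega$ is the required set $\mathcal N$.

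**3d. The volume.** For $\nu\in\mathcal N$, $v\in T_{x_0}M_0$ with $\|v\|\le\delta$, and $|t|\le\gamma$, consider
$$y=x_0+v+\Big(s+\frac{b_0(s\nu)\cdot v}{2s}+t\Big)\nu.$$
By (4) and (7), $y\in\Gamma$ if $C_3$ is large enough. Taylor expansion at $x_0+s\nu$ gives
$$g_0(y)=2st+O(\delta^2+t^2),\qquad g_1(y)=g_1(x_0+s\nu)+\ell_\nu(v)+O(\delta^2+|t|),$$
where $\ell_\nu$ is linear.

Restrict $v$ to a half ball on which $\ell_\nu(v)$ is zero or has the sign of $g_1(x_0+s\nu)$. Give $t$ the opposite sign, with $c_2\gamma\le|t|\le2c_2\gamma$. Choose $c_2$ small, and then $c_0$ small. Then $g_0(y)$ and $g_1(y)$ have opposite signs and both exceed $\epsilon$ in modulus. That is, $y\in A_0\cup A_1$. Integrating in polar coordinates on $T_{x_0}^\perp M_0$, we get
$$V(A_0\cup A_1)\ge c\,\gamma\,\delta^d(\delta/\sqrt\gamma)^k\ge c\,\gamma^{1+d_*/\beta}.$$
Together with (5), this proves the lemma. ∎

### Step 4: The Risk

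**Proof of Theorem 2.** Work on the event of Lemma 7, and compare the true and the fitted triples. If $\beta=0$, Lemma 8 gives $H(\hat M,M)\le C/\log n$. If $\beta>0$, Lemma 9 gives
$$H(\hat M,M)^{1+d_*/\beta}\le C\log n/n.$$
The complementary event contributes at most $2\operatorname{diam}(\mathcal K)/n$ to the risk. ∎

## 5. Local Estimators Are Inconsistent

When $\sigma$ is constant, $d(y,M)=\sigma-d(y,\partial S)$ for $y\in S$. The simple estimators of Genovese et al. (2012a, 2012b) rest on this local formula. For varying $\sigma$, no local formula exists.

**Proof of Theorem 3.** Put $w=8R+8$ and $a=\delta^2$, with $\delta\le1/8$ so small that (3) holds. Repeat the first construction of Section 3.2 with a single bump at the origin, on a base $M^\flat$ whose flat disk has radius $3w$. This gives smooth manifolds $M_\pm$ with smooth noise levels. Their tubes have equal volume and, by Theorem 6(3), they coincide over $1\le\|u\|\le2R+2$. So the uniform densities agree there.

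Take $\|u_0\|=R+1$ and $x=(u_0,f(u_0))$. The ball $B(x,R)$ lies over that annulus. The construction in the Appendix has $f>0$ on $B(0,w)$, so $x\in M_+\setminus M_-$. ∎

Any statistic computed from the observations in $B(x,R)$ has the same law in the two cases, at every sample size. It therefore cannot estimate $d(x,M)$ consistently in both. Yet both triples are smooth, so they belong to $\mathcal Q_2$ for large $L$. The global estimator of Section 4 recovers each of them at rate $(\log n/n)^{2/(2+d)}$.

## 6. Conclusion and Open Questions

A closed manifold remains identifiable under perpendicular noise of varying radius. For hypersurfaces, the information that separates two candidates can be confined almost entirely to a small neighborhood of one common normal. The smoothness of the noise level limits how small that neighborhood can be, and so sets the rate. Several questions remain.

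1. The rate is open for $D\ge d+2$ and $0<\beta<2$. So is the rate for exactly uniform laws when $D\ge d+2$ and $\beta=0$. Theorem 6 matches the two ends of each fiber, whereas in higher codimension a whole sphere would have to be matched.
2. Our lower bounds do not apply if the conditional law of $Z$ must be exactly symmetric. The interior of the tube may then carry more information.
3. For $\beta>1$, we do not know whether smoothness of $\sigma$ on $M$ can replace smoothness of $\sigma\circ\pi$.
4. The estimator of Section 4 is not practical. By Theorem 3, a consistent algorithm cannot simply fit separate local patches.

## 7. Appendix: Proof of Theorem 6

Write $r=\|u\|$, $\bar r=\max\{r,\delta\}$ and $\omega(r)=e^{-r^2/(8a)}$.

**The common boundary.** Define
$$\varphi(r)=1-a\int_r^\infty\frac{\chi(s/w)-\chi(s/\delta)}s\,ds.$$
This function is smooth and nondecreasing. It equals $1-a\log(w/\delta)\ge1-\eta$ on $[0,\delta]$ and equals $1$ on $[2w,\infty)$. Moreover,
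$$\varphi'(r)=a/r\quad\text{on }[2\delta,w],\qquad|\varphi^{(i)}(r)|\le Ca\bar r^{-i}\quad(i=1,2).\tag{8}$$

**The bump and the noise level.** Let $\lambda$ solve
$$a\lambda'(r)=-r\psi(r),\qquad\psi=\frac{\tanh\lambda}{\varphi-a\log\cosh\lambda},\qquad\lambda(0)=\eta.\tag{9}$$
Since zero solves the differential equation, $\lambda$ stays positive and decreases. For small $\eta$, the denominator stays in $[1/2,1]$ and $\lambda/2\le\psi\le2\lambda$. Thus the solution exists for all $r\ge0$, and
$$0<\lambda(r)\le\eta e^{-r^2/(4a)}.$$
Near zero, $\varphi$ is constant, so $\lambda$ is a smooth function of $r^2$. Define the smooth radial functions
$$f=a\lambda(r)\chi(r/w),\qquad h=\varphi(r)-a\log\cosh(f/a),\qquad\sigma=h\sqrt{1+\|\nabla f\|^2}.$$
Then $f(0)=\eta a$ and $0\le f\le\eta a$. Also $f>0$ for $r\le w$, while $f=0$ and $\sigma=1$ for $r\ge2w$.

**Parts 1 and 2.** Put $X=1+r^2/a$. Since $\delta^2\le a$, we have $\bar r^2/a\le X$. As a function of $(\lambda,\varphi)$, $\psi$ has bounded first and second derivatives, and those taken in $\varphi$ alone are $O(\lambda)$. From (8) and (9) we obtain, in turn,
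$$\bar r|\lambda'|\le CX\lambda,\qquad\bar r|\psi'|\le CX\lambda,\qquad\bar r^2|\lambda''|\le CX^2\lambda,\qquad\bar r^2|\psi''|\le CX^2\lambda.$$
Each right side is at most $C\eta\omega(r)$.

The gradient of $a\lambda(\|u\|)$ is $-\psi(r)u$. So its second and third derivatives are bounded by $C(\psi+r|\psi'|)$ and $C(|\psi'|+r|\psi''|)$, respectively. On $w\le r\le2w$, the $j$th derivative of the cutoff is $O(r^{-j})$, and $a\lambda\le\eta r^2\omega(r)$ because $a\le w^2$. It follows that
$$\|\nabla^if\|\le C\eta\,\omega(r)\,\bar r^{2-i},\qquad i=1,2,3.\tag{10}$$
Since $\bar r\omega(r)\le C\sqrt a\le C$, this proves part 1.

Since $\bar r^2\omega(r)\le Ca$, (10) also gives $\|\nabla^if\|\le Ca\bar r^{-i}$. By (8), (10) and the chain rule, the $i$th derivatives of $h$ and of $\|\nabla f\|^2$ are at most $Ca\bar r^{-i}$ for $i=1,2$. Also $|h-1|\le C\eta$. This proves part 2.

**Part 3.** The tube $S_+$ is the image of $\{(u,t):|t|\le h(u)\}$ under
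$$(u,t)\mapsto(u-t\nabla f(u),\,f(u)+t).$$
On the convex set $|t|<\kappa$, the derivative of this map is within $C\eta$ of the identity, so the map is a bi-Lipschitz diffeomorphism onto its image. The fiber at $u$ has endpoints
$$\big(\Psi_\pm(u),\,f(u)\pm h(u)\big),\qquad\Psi_\pm(u)=u\mp h(u)\nabla f(u).$$

By (10), $\|\nabla\Psi_\pm-I\|\le C\eta$. So $\Psi_\pm$ are diffeomorphisms of $\mathbb R^d$. They fix the origin and every point outside $B(0,2w)$, and $r/2\le\|\Psi_\pm(u)\|\le2r$. The boundary of $S_+$ therefore consists of the graphs of
$$U_\pm=(f\pm h)\circ\Psi_\pm^{-1},\qquad U_-<0<U_+.$$
As $S_+$ has bounded height, it is the region $U_-\le v\le U_+$. Its mirror image $S_-$ is the region $-U_+\le v\le-U_-$. Hence
$$V(S_+\circ S_-)=2\int_{\mathbb R^d}|U_++U_-|.\tag{11}$$

Now let $4\delta\le r\le w/2$. There $f=a\lambda$, and (9) says that $h\nabla f=-(\tanh\lambda)u$. Thus
$$\Psi_\pm(u)=(1\pm\tanh\lambda)u=\frac{e^{\pm\lambda}}{\cosh\lambda}\,u.$$
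Both $r$ and $\|\Psi_\pm(u)\|$ lie in $[2\delta,w]$, where $\varphi$ is $a\log r$ plus a constant. Therefore
$$\varphi(\|\Psi_\pm(u)\|)=\varphi(r)\pm a\lambda-a\log\cosh\lambda=h(u)\pm f(u).$$
This is the exact cancellation. It says that $U_\pm(y)=\pm\varphi(\|y\|)$ whenever $8\delta\le\|y\|\le w/4$. So over this annulus both tubes equal $\{|v|\le\varphi\}$. Over $\|y\|\ge2w$, both equal $\{|v|\le1\}$.

For any other $y=\Psi_\pm(u)$, (8) and (10) give
$$|U_\pm(y)\mp\varphi(\|y\|)|\le f(u)+|h(u)-\varphi(r)|+|\varphi(r)-\varphi(\|y\|)|\le Ca\,\omega(r).$$
The region $\|y\|<8\delta$ thus contributes at most $Ca\delta^d$ to (11). In the region $w/4<\|y\|<2w$ we have $r\ge w/8$, so it contributes at most $Caw^de^{-cw^2/a}$. This proves part 3. ∎
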